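# Sharp conditions for a Donsker theorem for the eigenvectors of large sample correlation matrices with symmetric entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Silverstein's eigenvector process for the sample correlation matrix of a $p\times n$ array of i.i.d. copies of a symmetric real variable $\xi$ with no atom at zero, when $p/n\to\rho\in(0,\infty)$. The process converges to a Brownian bridge for all delocalized projection vectors if and only if $\xi$ is in the domain of attraction of the normal law. For general projection vectors the universal limit is a Brownian bridge with one damped mode, and it does not involve the fourth moment. When $\rho\ne1$, this limit holds for all projection vectors if and only if
$$s^8\,\mathrm P(|\xi|>s,\ |\xi'|>s,\ |\xi\xi'|>s^3)\to0\qquad(s\to\infty),$$
where $\xi'$ is an independent copy of $\xi$. The critical tail index is thus $8/3$. For $\rho\neq1$ and power tails of index in $(2,4)$, we characterize the projection vectors for which the limit holds.

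*MSC2020 subject classifications.* Primary 60B20; secondary 60F17, 62H10.

*Key words and phrases.* Sample correlation matrix, eigenvector, Brownian bridge, Haar distribution, heavy tails, self-normalization.

## 1. Introduction

The sample correlation matrix is the self-normalized version of the sample covariance matrix. Let $X=(x_{ij})$ be a $p\times n$ data matrix with rows $x_1,\dots,x_p$, and let $Y$ have rows $y_i=x_i/|x_i|$. The sample correlation matrix is
$$R=YY^T.$$
Let $\lambda_1\le\dots\le\lambda_p$ be its eigenvalues and $u_1,\dots,u_p$ its orthonormal eigenvectors. In a multiple eigenspace the basis is chosen uniformly at random. Let $\pi=\pi_n\in\mathbb R^p$ be a nonrandom unit vector.

**Definition 1.1.** The *empirical spectral distribution* (ESD) and the *vector empirical spectral distribution* (VESD) are
$$F^R(x)=\frac1p\sum_j1\{\lambda_j\le x\},\qquad F^R_\pi(x)=\sum_j(u_j^T\pi)^2\,1\{\lambda_j\le x\}.$$

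**Definition 1.2.** The *eigenvector process* and its time change are
$$\mathbb Q_n(t)=\sqrt{\frac p2}\sum_{j\le pt}\Big((u_j^T\pi)^2-\frac1p\Big),\qquad \mathcal Q_n(x)=\mathbb Q_n(F^R(x))=\sqrt{\frac p2}\big(F^R_\pi(x)-F^R(x)\big).$$

For a Haar distributed eigenmatrix, $\mathbb Q_n$ converges to a Brownian bridge $\mathbb B$. Silverstein made this convergence a test of whether an eigenmatrix is asymptotically Haar. Yin and Ma (2022) asked what normalization by the sample variances does to it. They worked with analytic test functions and a finite fourth moment, in which case all sample variances are close to their means.

Self-normalization matters most when the data have heavy tails and that approximation fails. This paper determines, for symmetric entries, exactly how much it achieves for the eigenvector process.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the length of an interval. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive constants that may change from line to line. Weak convergence, denoted $\Rightarrow$, is in $D[0,1]$ for $\mathbb Q_n$.

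Section 2 reviews earlier work. Section 3 states the theorems, Section 4 gives an application, and Section 5 contains the proofs.

## 2. Existing results and new contributions

### 2.1. Background and existing results

The Stieltjes transform of a finite signed measure $\sigma$ is $s_\sigma(z)=\int(x-z)^{-1}\sigma(dx)$. Let $F$ be the Marčenko–Pastur (M–P) law with ratio $\rho$. It has mean $1$ and variance $\rho$, and its transform $m$ satisfies
$$(1+\rho m)(1+zm)=m.\tag{2.1}$$

For sample covariance matrices, Silverstein (1990) proved $\mathbb Q_n\Rightarrow\mathbb B$ for symmetric entries with a finite fourth moment and $\pi=(\pm1,\dots,\pm1)/\sqrt p$. See Silverstein (2020) for several vectors. Central limit theorems (CLTs) for smooth linear statistics of eigenvectors were obtained by Bai, Miao and Pan (2007), Pan and Zhou (2008), Yang (2020) and Li, Li and Wang (2026). Xi, Yang and Yin (2020) studied the convergence rate of the VESD. For Wigner matrices, Bao, Pan and Zhou (2014) obtained the bridge under moment matching, and Benaych-Georges and Guionnet (2014) studied a related two-parameter process for heavy tails.

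For sample correlation matrices, Bai and Zhou (2008) proved the M–P law in the domain of attraction of the normal law. Li, Pan, Xie and Zhou (2024) found that tail index $3$ is critical for the usual CLT for linear eigenvalue statistics. Li, Lin, Liu, Xie and Zhao (2026) showed that outlying eigenvalues come from collisions of large entries in one column. The closest work on eigenvectors is Yin and Ma (2022), which also allows general populations and asymmetric entries. We know of no published result on the fluctuations of the VESD of $R$ when the fourth moment is infinite.

### 2.2. Our contributions

All results concern i.i.d. symmetric entries.

(1) For delocalized directions, the Brownian bridge limit characterizes the domain of attraction of the normal law. Even the variance may be infinite.

(2) For $\rho\ne1$, we give a necessary and sufficient tail condition for the functional limit theorem to hold in every direction. The limit does not depend on the law of the entries, which corrects a formula of Yin and Ma (2022); see Remark 3.2.

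(3) For $\rho\neq1$ and power tails of index in $(2,4)$, we give a necessary and sufficient condition on the direction. It shows transitions at the indices $5/2$ and $8/3$.

We do not treat asymmetric entries or correlated populations, nor $\rho=1$ in (2) and (3).

The use of random signs for tightness is Silverstein's (1990). Treating typical and exceptional rows separately is familiar from local laws under few moments, such as Aggarwal (2019). Our main tool is a recursion between the spectral measures of rows and columns in a Hölder-type norm. It needs no analysis of spectral edges or outliers. It rests on a cancellation, (5.15), by which normalization prevents one large entry in a column from creating a resonance.

## 3. Main theorems

We use the following assumptions.

(C1) [*Distribution*] The $x_{ij}$ are i.i.d. copies of a fixed real symmetric variable $\xi$ with $\mathrm P(\xi=0)=0$.

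(C2) [*High-dimensional framework*] $\rho_n=p/n\to\rho\in(0,\infty)$.

(C3) [*Projection vector*] $\pi$ is a nonrandom unit vector and $\|\pi\|_4^4=\sum_i\pi_i^4\to L\in[0,1]$.

Put $\Gamma(t)=\rho^{-1/2}\int_0^t(F^{-1}(u)-1)\,du$ and
$$\mathbb B_L(t)=\mathbb B(t)-\big(1-\sqrt{1-L}\big)\,\Gamma(t)\int_0^1\Gamma'\,d\mathbb B .$$
This Gaussian process has covariance $s\wedge t-st-L\,\Gamma(s)\Gamma(t)$, and $\mathbb B_0=\mathbb B$.

**Theorem 3.1 (Delocalized directions).** *Under* (C1) *and* (C2) *the following are equivalent.*

(a) *$\xi$ is in the domain of attraction of the normal law.*

(b) *$\mathbb Q_n\Rightarrow\mathbb B$ for every sequence of unit vectors with $\|\pi\|_4^4=O(1/p)$.*

(c) *$\mathbb Q_n\Rightarrow\mathbb B$ for $\pi=(1,\dots,1)/\sqrt p$.*

**Theorem 3.2 (All directions).** *Under* (C1) *and* (C2) *with $\rho\ne1$, the following are equivalent.*

(a) *With $\xi'$ an independent copy of $\xi$,*
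$$\Theta(s):=s^8\,\mathrm P\big(|\xi|>s,\ |\xi'|>s,\ |\xi\xi'|>s^3\big)\to0\qquad(s\to\infty).\tag{3.1}$$

(b) *$\mathbb Q_n\Rightarrow\mathbb B_L$ for every sequence satisfying* (C3).

(c) *$\mathbb Q_n\Rightarrow\mathbb B$ for $\pi=(1,\dots,1)/\sqrt p$, and $\mathbb Q_n\Rightarrow\mathbb B_1$ for $\pi=e_1$.*

**Remark 3.1.** The condition $\mathrm E|\xi|^{8/3}<\infty$ implies (3.1), and (3.1) implies $t^{8/3}\mathrm P(|\xi|>t)\to0$. Neither implication reverses. If $\mathrm P(|\xi|>t)\asymp t^{-8/3}(\log t)^{-b}$, then $\Theta(s)\asymp(\log s)^{1-2b}$, so (3.1) holds exactly when $b>1/2$.

**Theorem 3.3 (Power tails).** *Assume* (C1)–(C3), *$\rho\ne1$, and $\mathrm P(|\xi|>t)\asymp t^{-\alpha}$ as $t\to\infty$, with $2<\alpha<4$. Let $\chi(a)=a^2$ for $a\le1$ and $\chi(a)=a^{\alpha/2}(1+\log a)$ for $a\ge1$. Then $\mathbb Q_n\Rightarrow\mathbb B_L$ if and only if*
$$n^{2-\alpha}\sum_{i=1}^p\chi(\sqrt n\,\pi_i^2)\to0.\tag{3.2}$$

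Evaluating (3.2) gives the following.

**Corollary 3.1.** *In Theorem 3.3, let $\pi$ have $k=k_n$ nonzero coordinates, all of modulus $k^{-1/2}$. If $\alpha>8/3$, then $\mathbb Q_n\Rightarrow\mathbb B_L$. Otherwise $\mathbb Q_n\Rightarrow\mathbb B_L$ if and only if $k/k_*\to\infty$, where*
$$k_*=\begin{cases}n^{3-\alpha},&2<\alpha\le5/2,\\ n^{(8-3\alpha)/(2\alpha-4)}(\log n)^{2/(\alpha-2)},&5/2<\alpha\le8/3.\end{cases}$$

The sufficiency parts of Theorems 3.2 and 3.3 follow from one general result. Put
$$\omega=\min(\xi^2/n,1),\qquad v=n\mathrm E\omega^2,\qquad a_i=\sqrt n\,\pi_i^2,\qquad\psi(u)=\sqrt{1+u^2}-1,$$
$$\Psi_1(a)=n\mathrm E\psi(a\omega),\qquad\Psi_2(a)=n\mathrm E\Psi_1(a\omega).$$

**Theorem 3.4 (A Lindeberg-type condition).** *Assume* (C1)–(C3), *$\rho\ne1$, and $\mathrm E|\xi|^q<\infty$ for some $q>2$. If, for some $c>0$,*
$$\sum_i\Psi_2(a_i)\to0\qquad\text{and}\qquad\sum_i\Psi_1(va_i)=O(n^{-c}),\tag{3.3}$$
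*then $\mathbb Q_n\Rightarrow\mathbb B_L$.*

**Remark 3.2.** By integration by parts, $\mathbb Q_n\Rightarrow\mathbb B_L$ and the M–P law give
$$\int f\,d\mathcal Q_n\Rightarrow N\Big(0,\ \mathrm{Var}_F(f)-\frac L\rho\,\mathrm{Cov}_F(f,x)^2\Big)\tag{3.4}$$
for right-continuous $f$ of bounded variation on $[0,\infty)$. For real data of unit variance, Corollary 3.2 of Yin and Ma (2022) has the coefficient $4\nu_4+6$, with $\nu_4=\mathrm E\xi^4-3$, in the term containing $L$. Formula (3.4) corresponds to the coefficient $-2$. This value is forced, since $R_{11}=1$ has variance zero for every law. The discrepancy appears to come from the sign of $\phi_{0,j}$ in their Section 5.5.3.1. In particular, the value $\mathrm E\xi^4=3/2$ does not restore the Haar property.

## 4. An application in testing

Consider the hypothesis that the $p$ variables are independent and, up to unknown scales, have a common symmetric law. The scales do not affect $R$. Take $\pi=(1,\dots,1)/\sqrt p$ and reject when $\sup_t|\mathbb Q_n(t)|$ is large. By Theorem 3.1, this statistic has Kolmogorov's limiting distribution under (C1) and (C2) throughout the domain of attraction of the normal law. The classical critical values therefore apply, and no moment has to be estimated.

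The same critical values apply to an equally weighted group of $k\to\infty$ variables when $\rho\neq1$ and (3.1) holds. For heavier power tails, Corollary 3.1 gives a sufficient group size. For Student data with $2.4$ degrees of freedom, for example, it is $k\gg n^{0.6}$.

## 5. Proof of the main theorems

Section 5.1 collects tools and Section 5.2 proves Theorem 3.1. Sections 5.3 and 5.4 prove Theorem 3.4. Sections 5.5 and 5.6 prove Theorems 3.2 and 3.3.

### 5.1. Notations and primary lemmas

Let $w_{ij}=y_{ij}^2$ and $G=(R-z)^{-1}$. Let $P(I)$ be the spectral projection of $R$ on an interval $I$. Define
$$\mu_{ik}(I)=P(I)_{ik},\qquad\mu_i=\mu_{ii},\qquad\nu_j(I)=(Y^TP(I)Y)_{jj},$$
$$\bar\mu=\frac1p\sum_i\mu_i,\qquad\bar\nu=\frac1n\sum_j\nu_j,\qquad g=\frac1{1-z-s_{\bar\nu}}.$$
As signed measures,
$$\sqrt{2/\rho_n}\,\mathcal Q_n=\mathcal D+\mathcal O,\qquad\mathcal D=\sum_ia_i(\mu_i-\bar\mu),\qquad\mathcal O=\sqrt n\sum_{i\ne k}\pi_i\pi_k\mu_{ik}.$$

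A superscript $(i)$ means that row $i$ is deleted. Let $N(I)=Y^{(i)T}P^{(i)}(I)Y^{(i)}$ and
$$\Delta_i=y_i^TNy_i-|y_i|^2\bar\nu=\Delta_i^d+\Delta_i^o+|y_i|^2(\bar\nu^{(i)}-\bar\nu),$$
where
$$\Delta_i^d=\sum_j\big(w_{ij}-|y_i|^2/n\big)\nu_j^{(i)},\qquad\Delta_i^o=\sum_{j\ne l}y_{ij}y_{il}N_{jl}.$$
Put $d_i=1-|y_i|^2$, which is zero until columns are deleted in Section 5.3. For $k\ne i$ put $\beta_{ki}(I)=e_k^TP^{(i)}(I)Y^{(i)}y_i$. Schur's formula gives
$$\frac1{s_{\mu_i}}=\frac1g-d_i\Big(\frac1g+z\Big)-s_{\Delta_i},\qquad s_{\mu_{ki}}=-s_{\mu_i}s_{\beta_{ki}}.\tag{5.1}$$
Since $s_{\bar\nu}=\rho_n(1+zs_{\bar\mu})$, we also have
$$(1+\rho_ng)(1+zg)=g(1-\rho_nz\mathcal E),\qquad\mathcal E:=s_{\bar\mu}-g.\tag{5.2}$$

The function $\psi$ is convex, $\psi(u)\asymp\min(u,u^2)$, and $\psi(\lambda u)$ lies between $\lambda\psi(u)$ and $\lambda^2\psi(u)$. In particular $\Psi_1(a)\ge v\psi(a)$. Since $\psi(\sqrt{\cdot})$ is concave,
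$$\mathrm E\psi(|Z|)\le\psi(\|Z\|_{L^2}),\qquad\psi\Big(\big(\textstyle\sum u_k^2\big)^{1/2}\Big)\le\sum\psi(u_k).\tag{5.3}$$

Given $(|x_{ij}|)$, the signs of the entries are independent and uniform. We use Bonami's inequality: for polynomials of bounded degree in independent signs, the $L^r$ norms, $2\le r<\infty$, are comparable. By the Paley–Zygmund inequality such a polynomial $T$ satisfies
$$\mathrm P(|T|\ge\|T\|_{L^2}/2)\ge c.\tag{5.4}$$

For a fixed bounded interval $\mathcal J$ and $0\le\theta\le1/2$, put
$$[\sigma]_\theta=\sup_{I\subset\mathcal J}\frac{|\sigma(I)|}{(|I|+1/n)^\theta}.$$
Then $[\sigma]_0\le C[\sigma]_\theta\le Cn^\theta[\sigma]_0$.

**Lemma 5.1.** *Let $Z$ be a random signed measure carried by a fixed set of $O(n)$ points.*

(a) *Suppose $\|Z(I)\|_{L^q}\le A\lambda(I)^{1/2}$ for a probability measure $\lambda$ and some $q>2$. If $0<\gamma<1/2-1/q$, then $\sup_I|Z(I)|/\lambda(I)^\gamma$ has $L^q$ norm at most $CA$.*

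(b) *Suppose $Z$ has degree at most two in independent signs, and $\|Z(I)\|_{L^2}\le A(|I|+1/n)^{2\theta}$ for $I\subset\mathcal J$, with $\theta>0$. Then $\|[Z]_\theta\|_{L^2}\le C_\theta A$.*

(c) *Let $Z=\sum_k\epsilon_kb_k\sigma_k$ with independent signs $\epsilon_k$. Suppose $|\sigma_k|(\mathbb R)\le2$ and $|\sigma_k(I)|\le CH_k(|I|+H_k)^\delta$ on $\mathcal J$, where $H_k\le2$ and $0<\delta\le1/2$. For a family $\mathcal I$ of subintervals of $\mathcal J$, put $A^2=\sum b_k^2H_k^2$ and $A_{\mathcal I}=\sup_{\mathcal I}\|Z(I)\|_{L^2}$. Then*
$$\big\|\sup_{\mathcal I}|Z(I)|\big\|_{L^2}\le C(AA_{\mathcal I})^{1/2}.$$
*If all $H_k=1$, then $\mathcal J$ may be the whole line.*

*Proof.* For (a), interpolate $Z$ linearly in the time scale of $\lambda$ and apply Kolmogorov's criterion.

For (b), every interval is a union of dyadic intervals of length at least $1/n$, at most two of each length, and two intervals of length $O(1/n)$. The short intervals give $O(n^2)$ distinct variables. Bound the maximum at each level in $L^r$, $r=4/\theta$, by a union bound and Bonami's inequality, and sum over the levels.

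For (c), fix $\ell\in(0,1)$. The measure $\sum_{H_k>\ell}b_k^2|\sigma_k|$ has mass at most $2A^2/\ell^2$. Cut $\mathcal J$ into $O(\ell^{-3})$ pieces, each either a point or an interval of length at most $\ell$ and mass at most $\ell A^2$. Within a piece the increments have $L^2$ norm at most $C\ell^\delta A$. The covering numbers at radius $u$ are therefore at most $(CA/u)^C$, and Dudley's inequality gives the claim. If all $H_k=1$, the restriction on lengths is not needed. □

**Lemma 5.2.** *Let $(b_j)$ be real variables with average $\bar b$, independent of the vectors $(f_j)$, and let one of the two families be exchangeable. Let $\tau$ be an independent uniform pairing of the indices, with one fixed point if their number is odd. For every seminorm and every convex increasing $\phi$,*
$$\mathrm E\phi\Big(\Big\|\sum_j(b_j-\bar b)f_j\Big\|\Big)\le\mathrm E\phi\Big(\Big\|\sum_{\{j,\tau j\}}\epsilon_j(b_j-b_{\tau j})(f_j-f_{\tau j})\Big\|\Big).$$

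*Proof.* Without the signs, the average over $\tau$ of the sum on the right is the sum on the left times a constant that is at least one. Swapping within pairs supplies the signs. Apply Jensen's inequality. □

**Lemma 5.3.** *Let $\zeta$ have i.i.d. coordinates with a fixed law of mean zero and variance one. Let $B$ be symmetric with zero diagonal. If $\|\ell\|_\infty+\|B\|\to0$ and $|\ell|^2+2\|B\|_F^2\to\sigma^2$, then $\ell^T\zeta+\zeta^TB\zeta\Rightarrow N(0,\sigma^2)$.*

*Proof.* Truncating and restandardizing the coordinates has a uniformly small effect in $L^2$. All influences tend to zero, so the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) reduces the claim to Gaussian $\zeta$. In that case diagonalize $B$. □

**Lemma 5.4.** *Let $A$ be a random symmetric $p\times p$ matrix with zero diagonal, whose law is invariant under conjugation by signed permutations. Suppose $\|A\|\le C$ and $\|A\|_F^2/p\to\sigma^2$ in probability. Let $|\pi|^2\to b$ and $\|\pi\|_\infty\to0$. If $pA_{12}^2$ is uniformly integrable, or if $\|\pi\|_4^4=O(1/p)$, then $\sqrt p\,\pi^TA\pi\Rightarrow N(0,2b^2\sigma^2)$.*

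*Proof.* Let $B_{ik}=\sqrt p\,\pi_i\pi_kA_{ik}$. By Lemma 5.3 for signs, it suffices to show that $\|B\|\to0$ and $\|B\|_F^2\to b^2\sigma^2$ in probability.

In the first case, truncate the entries of $\sqrt pA$ at a level $M$. Call the result $U$, and let $\tilde B_{ik}=\pi_i\pi_kU_{ik}$. Both $\mathrm E\|B-\tilde B\|_F^2$ and $p^{-2}\mathrm E\|\sqrt pA-U\|_F^2$ are uniformly small for large $M$. Expand the moments below and separate the terms with repeated indices. Exchangeability gives
$$\mathrm E\big(\|\tilde B\|_F^2-|\pi|^4p^{-2}\|U\|_F^2\big)^2\to0,\qquad\mathrm E\,\mathrm{tr}\tilde B^4=|\pi|^8p^{-4}\mathrm E\,\mathrm{tr}\,U^4+o(1).$$
Finally, $p^{-4}\mathrm{tr}\,U^4\le Cp^{-2}\|U\|^2\le C(p^{-1}+p^{-2}\|\sqrt pA-U\|_F^2)$.

In the second case, truncate the coordinates of $\pi$ at $M/\sqrt p$. The error in $B$ has mean squared Frobenius norm $O(M^{-2})$. After truncation, $\|B\|\le CM^2/\sqrt p$. Repeated indices contribute $O(M^8/p)$ to the second moment expansion of $\|B\|_F^2$, because $\sum_kA_{ik}^2\le C$. □

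**Lemma 5.5.** *Suppose $\sup|F^R-F|\to0$ in probability, and $\mathcal Q_n$ is tight in $D[0,\infty]$ with continuous limit points. If (3.4) holds for linear combinations of the functions $(x-z)^{-1}$, $z<0$, then $\mathbb Q_n\Rightarrow\mathbb B_L$.*

*Proof.* These functions determine the limit, so $\mathcal Q_n\Rightarrow\mathbb B_L\circ F$. It remains to treat multiple eigenvalues.

Consider an eigenspace of dimension $d$ on which $\pi$ has squared norm $M$. The squared overlaps are $M$ times the squared coordinates of a uniform unit vector. Hence the maximal distance of $\mathbb Q_n$ from its linear interpolation over this block is at most $\sqrt pM$, and has fourth moment at most $Cp^2M^4/d^2$.

Apart from the kernel when $\rho>1$, we have $d=o(p)$ and $M\le d/p+\epsilon_n/\sqrt p$ uniformly, with $\epsilon_n\to0$, in probability. Use the first bound when $d/p\le\epsilon_n/\sqrt p$. For the other blocks the fourth moments sum to at most $C\sum(d/p)^2\to0$.

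If $\rho>1$, the kernel contributes an independent Brownian bridge on $[0,1-1/\rho]$. Since $\Gamma$ is linear there, this is also the conditional structure of $\mathbb B_L$. □

We also use the following known facts. Write DAN for the domain of attraction of the normal law.

- By O'Brien (1980), $\xi\in\mathrm{DAN}$ if and only if $\max_jw_{1j}\to0$ in probability. This is equivalent to $n\mathrm Ew_{11}^2\to0$.
- If $\xi\in\mathrm{DAN}$, then $F^R\to F$ (Bai and Zhou (2008)). The convergence is uniform, because $F^R(0)\ge1-1/\rho_n$.
- Since $\mathrm Ey_iy_i^T=I/n$, the matrix Laplace transform bound (Tropp (2012), Lemma 3.4) gives, under (C1) alone,
$$\mathrm E\,\mathrm{tr}\,e^{Y^TY}\le n\,e^{(e-1)\rho_n}.\tag{5.5}$$

### 5.2. Proof of Theorem 3.1

*(a) implies (b).* For $z<0$, the Stieltjes transform of $N$ is a matrix of norm at most one. Lemma 5.2, orthogonality of the signs and interlacing give $\mathrm Es_{\Delta_1}(z)^2\le C(n\mathrm Ew_{11}^2+1/n)\to0$. By (5.1), $\mu_1\to F$ in probability. The convergence holds in Kolmogorov distance, since $\mathrm E\mu_1(\{0\})\ge1-1/\rho_n$.

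We have $\sum a_i^2\le C$. Apply Lemma 5.2 to $\mathcal D$, and then Lemma 5.1(c) with all $H_k=1$. Here $A\le C$ and $\mathrm EA_{\mathcal I}^2\le C\,\mathrm E\sup_I(\mu_1-\mu_2)(I)^2\to0$. So $\mathcal D\to0$ uniformly, in probability.

For $\mathcal O$, condition on $Y$ and apply an independent uniform signed permutation to $\pi$. After permutation, $\pi_i^2\pi_k^2$ has $L^2$ norm $O(p^{-2})$ for $i\ne k$. Bonami's and Minkowski's inequalities give
$$\|\mathcal O(I)\|_{L^4}^2\le Cnp^{-2}\|P(I)\|_F^2\le C\bar\mu(I).$$
Lemma 5.1(a) gives the tightness required in Lemma 5.5. Lemma 5.4 applies to the off-diagonal part $A$ of $f(R)$, because
$$\frac1p\|A\|_F^2=\int f^2d\bar\mu-\frac1p\sum_i\Big(\int f\,d\mu_i\Big)^2\to\mathrm{Var}_F(f).$$
This proves (b), which contains (c).

*(c) implies (a).* Let $\Pi$ be the projection onto $u_1,\dots,u_{\lfloor pt\rfloor}$, and let $t_p=\lfloor pt\rfloor/p$. Multiplying the rows by independent signs shows that $\mathbb Q_n(t)$ has the law of $(2p)^{-1/2}\sum_{i\ne k}\epsilon_i\epsilon_k\Pi_{ik}$. Its fourth moment is bounded, and its second moment is
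$$t_p(1-t_p)-\mathrm E(\Pi_{11}-t_p)^2 .$$
So (c) forces $\Pi_{11}\to t$ in probability, and by monotonicity this is uniform in $t$. Hence $\mu_1-\bar\mu\to0$ in Kolmogorov distance. By (5.5), $\int x^2d(\mu_1-\bar\mu)\to0$ in $L^2$.

For a general unit vector $\pi$, put $c_i=\pi_i^2-1/p$ and
$$\mathcal H=\sqrt p\;\mathrm E\big[\pi^TR^2\pi-p^{-1}\mathrm{tr}R^2\,\big|\,(|x_{ij}|)\big]=\sqrt p\sum_{i<k}(c_i+c_k)\sum_jw_{ij}w_{kj}.\tag{5.6}$$
Pair each $j\le n/2$ with $j'=j+\lfloor n/2\rfloor$, and let $\tilde w_{ij}=w_{ij}-w_{ij'}$. Swap paired entries at random, independently for all rows and pairs. Then $\mathcal H$ becomes a constant plus a quadratic form in signs, with conditional variance
$$W=\frac p4\sum_{i<k}(c_i+c_k)^2\sum_{j\le n/2}\tilde w_{ij}^2\tilde w_{kj}^2.\tag{5.7}$$

For the vector $e_1$ we have just shown that $\mathrm E\mathcal H^2/p\to0$. Hence $c(n\mathrm E\tilde w_{11}^2)^2\le\mathrm EW/p\to0$. Since $\mathrm E\tilde w_{11}^2=2\mathrm Ew_{11}^2+O(n^{-2})$, O'Brien's criterion gives (a). □

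### 5.3. Spectral measures of rows and columns

In Sections 5.3 and 5.4 we assume $\rho\ne1$ and $\mathrm E|\xi|^q<\infty$, with $2<q\le3$. Rescaling $\xi$ changes $\omega$ by a bounded factor, so we may take $\mathrm E\xi^2=1$. We have $c/n\le v\le Cn^{1-q/2}$. Put $\omega_{ij}=\min(x_{ij}^2/n,1)$. Write $A\prec B$ if $A\le C_\epsilon n^\epsilon B$ for every $\epsilon>0$.

#### 5.3.1. Admissible ensembles

Call $Y$ *admissible* if its rows are $x_k/(|x_k|^2+t_k)^{1/2}$, where the $t_k\ge0$ are nonrandom and $\bar d_k=\min(t_k/n,1)$ satisfies $\sum_k\bar d_k\le C$. Its dimensions may differ by $O(1)$ from the original ones, and are still denoted by $p,n$.

The rows are independent, and each has exchangeable, sign-symmetric coordinates. Deleting a row preserves admissibility. So does deleting column $j$ and conditioning on $(|x_{kj}|)_k$, provided $\sum_k\omega_{kj}\le C$.

**Lemma 5.6.** *There is $K$ such that, with probability $1-O(n^{-100})$, an admissible $Y$ satisfies*
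$$w_{ij}\le C\omega_{ij},\qquad d_i\le C\bar d_i,\qquad\sum_k\omega_{kj}\le K\qquad\text{for all }i,j,$$
*and all nonzero eigenvalues of $R$ lie in $\mathcal J$. Here $\mathcal J=[0,K]$ if $\rho<1$, and $\mathcal J=[1/K,K]$ if $\rho>1$.*

The proof is in the Appendix. From now on $[\cdot]_\theta$ refers to this $\mathcal J$. We assume these properties for $Y$ and for the minors that occur. The exceptional events contribute negligibly to all expectations below, since the variables are bounded by small powers of $n$. By interlacing, deleting a row or a column changes $\bar\nu$ by $O(1/n)$ in $[\cdot]_0$.

Write $z=E+\mathrm i\eta$ and $\mathbb D(\eta_0)=\{z:E\in\mathcal J,\ \eta_0\le\eta\le1\}$. If $\sigma$ is carried by $\mathcal J$, integration by parts gives
$$|s_\sigma(z)|\le C[\sigma]_\theta\,\eta^{\theta-1}\qquad\text{on }\mathbb D(1/n).\tag{5.8}$$
For $\theta=0$ this also holds if $\sigma$ has an extra atom at zero and total mass zero. The next lemma is a converse.

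**Lemma 5.7.** *Let $\sigma$ be carried by $\mathcal J\cup\{0\}$, with $|\sigma|(\mathbb R)\le C$. Let $\eta_0\le\min(b,1)$ and $0<\theta\le1$. Suppose $|\sigma|(J)\le b$ for intervals $J\subset\mathcal J$ of length at most $\eta_0$, and $|s_\sigma|\le h\eta^{\theta-1}+b/\eta$ on $\mathbb D(\eta_0)$. Then*
$$|\sigma(I)|\le C_\theta h(|I|+\eta_0)^\theta+Cb\log(2/\eta_0),\qquad I\subset\mathcal J.$$

*Proof.* Convolution with the Cauchy kernel of width $\eta_0$ changes $\sigma(I)$ by at most
$$C\sum_{a\in\partial I}\int\frac{\eta_0}{\eta_0+|x-a|}\,|\sigma|(dx)\le Cb\log(2/\eta_0).$$
The convolved mass of $I$ is a constant times $\Im\int_{I+\mathrm i\eta_0}s_\sigma\,dz$. Replace this segment by the other three sides of the rectangle that reaches height $\min(1,|I|+\eta_0)$, and integrate the bound on $s_\sigma$. □

Whenever a choice of $\eta_0$ below exceeds one, the asserted bound is trivial.

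#### 5.3.2. Estimates for rows

For $0\le\theta\le1/2$ put
$$h_i=\min\big(1,\ d_i+[\Delta_i]_\theta+n^{-1/2}\big),\qquad\eta_*=\frac1p\sum_ih_i^{1+\theta},\qquad\eta_i=h_i^{1+\theta}+\eta_*.$$
The following lemma is deterministic.

**Lemma 5.8.** *There is $C_1$ such that, on $\mathbb D(C_1\eta_*)$, the functions $g$ and $\kappa:=1/(1+\rho_ng)$ are bounded, and*
$$|s_{\mu_i}-g|\le C\big(h_i\eta^{\theta-1}+h_i^{1+\theta}/\eta\big),\qquad|\mathcal E|\le C(\eta_*/\eta)^{1-\theta}.\tag{5.9}$$
*For $I\subset\mathcal J$ we have $\mu_i(I)\le C(|I|+\eta_i)$. For $i\ne k$ and $\theta>0$,*
$$|\mu_{ik}(I)|\le C\big([\beta_{ik}]_\theta+[\beta_{ki}]_\theta\big)(|I|+\eta_i\wedge\eta_k)^\theta+C\sqrt{\eta_i\eta_k}\,\log n.\tag{5.10}$$
*For $\theta=0$, (5.10) holds with a factor $\log n$ in the first term.*

*Proof.* Suppose first that $|g|\le B$ on $\mathbb D(\eta_0)$, with $\eta_0\ge\eta_*$. If $\eta\ge C_Bh_i^{1+\theta}$ with $C_B$ large, then $h_i\eta^{\theta-1}$ is small. So (5.1) and (5.8) give $|s_{\mu_i}-g|\le C'_Bh_i\eta^{\theta-1}$.

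For smaller $\eta$, note that $\eta|s_{\mu_i}(E+\mathrm i\eta)|$ is at most one and nondecreasing in $\eta$, because $|s'_{\mu_i}|\le|s_{\mu_i}|/\eta$. Hence $|s_{\mu_i}|\le C'_Bh_i^{1+\theta}/\eta$. This proves the first bound in (5.9), with a constant depending on $B$. The second follows by averaging, since $p^{-1}\sum h_i\le\eta_*^{1-\theta}$.

Conversely, suppose $|\mathcal E|\le1$ on $\mathbb D(\eta_0)$. We claim that $|g|\le C_0$ there, with $C_0$ independent of $\eta_0$. For $|z|\ge c$, both roots of the quadratic (5.2) are bounded. The region $|z|\le c$ occurs only if $\rho<1$. There one root is bounded, and the other is $(1-\rho_n+O(c))/(\rho_nz)$. The latter has negative imaginary part at $z=\mathrm ic$, so by continuity $g$ is the bounded root.

Take $B=2C_0+2$ and $C_1$ large, and decrease $\eta_0$ from $1$, where $|g|\le1$. The two statements above show that $|g|\le C_0$ down to height $C_1\eta_*$. If $|1+\rho_ng|\le1/2$, then $|g|\ge c$, and (5.2) gives $|1+\rho_ng|\ge c$. So $\kappa$ is bounded.

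Now $s_{\mu_i}$ is bounded on $\mathbb D(C_1\eta_i)$, which gives the bound on $\mu_i(I)$. For (5.10), let $\eta_i\le\eta_k$, and apply Lemma 5.7 with $\eta_0=C_1\eta_i$. Its hypotheses follow from (5.1), (5.8) and $|\mu_{ik}|(J)^2\le\mu_i(J)\mu_k(J)$. □

Next we use the randomness of row $i$, conditionally on $Y^{(i)}$. We have $\|w_{ij}\|_{L^{q/2}}\le C/n$ and $\|w_{ij}w_{il}\|_{L^{q/2}}\le C/n^2$ for $j\ne l$. Bonami's and Minkowski's inequalities give
$$\|\Delta_i^o(I)\|_{L^q}^2\le Cn^{-2}\|N(I)\|_F^2\le C\bar\mu^{(i)}(I)/n,\qquad\|\beta_{ki}(I)\|_{L^q}^2\le C\mu_k^{(i)}(I)/n.$$
Fix $0<\gamma<1/2-1/q$. By Lemma 5.1(a),
$$|\Delta_i^o(I)|\le\Lambda n^{-1/2}\bar\mu^{(i)}(I)^\gamma,\qquad|\beta_{ki}(I)|\le\Lambda'n^{-1/2}\mu_k^{(i)}(I)^\gamma\qquad\text{for all }I,\tag{5.11}$$
where $\Lambda,\Lambda'$ have bounded conditional $L^q$ norms.

For $\theta>0$ and $a>0$, Lemma 5.2, Lemma 5.1(b) and (5.3) give
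$$\mathrm E\psi\big(a[\Delta_i^d]_\theta\big)\le Cn\,\mathrm E\psi\big(a\,\omega\,[\nu_1^{(i)}-\nu_2^{(i)}]_{2\theta}\big),\tag{5.12}$$
where $\omega$ is independent of $Y^{(i)}$. The same holds with $u^2$ in place of $\psi(u)$. Taking $\theta$ arbitrarily small, we obtain
$$\mathrm E[\Delta_i]_0^2\prec v\,\mathrm E[\nu_1^{(i)}-\nu_2^{(i)}]_0^2+1/n.\tag{5.13}$$

#### 5.3.3. Estimates for columns

Put $\zeta_j=|\sum_k(w_{kj}-\mathrm Ew_{kj})|+\max_k\omega_{kj}$. Symmetrization and (5.3) give $\mathrm E\zeta_j^2\le Cv$ and $\mathrm E\psi(b\zeta_j)\le C\Psi_1(b)$.

**Lemma 5.9.** *Let $\varphi\ge v+n^{-1/2}$, and suppose that $\max_i\mathrm E[\Delta_i]_0^2\prec\varphi^2$ in every admissible ensemble. Then, in every admissible ensemble,*
$$|(\nu_1-\nu_2)(I)|\le C(\zeta_1+\zeta_2)|I|+r\quad\text{for all }I\subset\mathcal J,\qquad\mathrm Er^2\prec\varphi^2.\tag{5.14}$$

*Proof.* We use Lemma 5.8 with $\theta=0$. Fix $j$, and let primes refer to the matrix with column $j$ deleted. Write $w_k=w_{kj}$ and $\omega_k=\omega_{kj}$. The rank-one perturbation formula reads
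$$s_{\nu_j}=1-\frac1{1+S},\qquad S=\sum_kw_ks_{\mu_k'}+s_Z,\qquad Z=\sum_{k\ne l}y_{kj}y_{lj}\mu'_{kl}.$$

Let $o$ be an index that maximizes $\omega_k$, with ties broken at random. Put
$$\zeta=\sum_{k\ne o}w_k-\rho_n,\qquad f_k=\bar d_k+[\Delta_k']_0+n^{-1/2},$$
$$r_j=\eta_*+f_o+\sum_{k\ne o}\omega_k(\omega_k+f_k)+[Z]_0+1\{|\zeta|>c_1\},$$
where $c_1$ is a small constant. We work on $\mathbb D(Cr_j)$ with $C$ large. This set is empty unless $|\zeta|\le c_1$.

Since $[\bar\nu'-\bar\nu]_0=O(1/n)$, the rows of the minor satisfy (5.1) with the function $g$ of the full matrix, up to an error $O(1/(n\eta))$. Also $d_k'=d_k+w_k$. So the proof of (5.9) gives $|s_{\mu_k'}-g|\le C(\omega_k+f_k)/\eta$. By (5.2), $1/g+z=\kappa+O(\eta_*/\eta)$. Therefore
$$A:=1+S-w_os_{\mu_o'}=\frac1\kappa+O(|\zeta|+r_j/\eta),\qquad B:=\frac1{s_{\mu_o'}}=\frac1g-w_o\kappa+O(r_j/\eta).$$

When $w_o$ is of order one, $B$ can be small. However,
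$$\frac1{1+S}=\frac1A-\frac{w_o}{A^2(B+w_o/A)},\qquad B+\frac{w_o}A=\frac1g+O(|\zeta|+r_j/\eta).\tag{5.15}$$
The last quantity is bounded away from zero. Since $|\zeta|+w_o\le C(\zeta_j+1/n)$, we conclude that
$$|s_{\nu_j}-(1-\kappa)|\le C(\zeta_j+r_j/\eta)\qquad\text{on }\mathbb D(Cr_j).$$
In particular $s_{\nu_j}$ is bounded there. Lemma 5.7 with exponent one gives (5.14) with $r=C(r_1+r_2)\log n$.

It remains to show that $\mathrm Er_j^2\prec\varphi^2$. We take the terms in turn.

(i) By hypothesis, $\mathrm E\eta_*^2\prec\varphi^2$.

(ii) Given $(|x_{kj}|)_k$, the minor is admissible. So the conditional second moment of $f_k$ is $\prec\bar d_k^2+\varphi^2$. The index $o$ is uniform, $\sum\bar d_k\le C$, $\sum\omega_k\le K$ and $\mathrm E\omega_k\le1/n$. Hence $f_o$ and $\sum\omega_kf_k$ have second moments $\prec\varphi^2$.

(iii) By maximality of $\omega_o$, we have $(\sum_{k\ne o}\omega_k^2)^2\le\sum_{k\ne l}\omega_k^2\omega_l^2$. The right side has mean at most $Cv^2$.

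(iv) The signs in column $j$ are independent of the minor and of the $w_k$. Lemma 5.1(b), followed by (5.10) and (5.11) for the minor, gives
$$\mathrm E[Z]_0^2\prec\mathrm E\sum_{k\ne l}\omega_k\omega_l[\mu'_{kl}]_0^2\prec\sum_{k\ne l}\mathrm E\,\omega_k\omega_l(\omega_k+\bar d_k+\varphi)(\omega_l+\bar d_l+\varphi)\le C\varphi^2.$$

(v) Let $\epsilon$ be a constant much smaller than $c_1$. With probability $1-O(v^2)$, we have $w_k\le\epsilon$ for all $k\ne o$. In that case $\zeta$ is within $\epsilon$ of $\sum_k\min(w_k,\epsilon)-\rho_n$. This sum has independent terms, mean $o(1)$ and variance $O(v)$. Bennett's inequality gives $\mathrm P(|\zeta|>c_1)\le Cv^2+Cv^{c_1/(2\epsilon)}\le Cv^2$. □

#### 5.3.4. Closing the recursion

**Proposition 5.1.** *In every admissible ensemble, (5.14) holds with $\varphi=v+n^{-1/2}$, and*
$$\mathrm E[\Delta_i]_0^2\prec v^2+1/n.\tag{5.16}$$
*Suppose also that all $t_k=0$ and that (3.3) holds. Then, for sufficiently small $\theta>0$,*
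$$\big\|[\Delta_i^o]_\theta\big\|_{L^q}+\big\|[\beta_{ki}]_\theta\big\|_{L^q}\le Cn^{-1/2},\qquad\sum_i\mathrm E\psi\big(a_i[\Delta_1^d]_\theta\big)\to0.\tag{5.17}$$

*Proof.* Each $\nu_j$ has mass at most $K$. So (5.13) gives the hypothesis of Lemma 5.9 with $\varphi=C\sqrt v$. That lemma yields $\mathrm E[\nu_1-\nu_2]_0^2\prec v$, and then (5.13) gives (5.16). A second application of Lemma 5.9 gives (5.14) with $\varphi=v+n^{-1/2}$.

Now let all $t_k=0$. By (5.16) and Lemma 5.8, each of the measures $\bar\mu^{(i)}$ and $\mu_k^{(i)}$ gives $I$ mass at most $C(|I|+\eta')$, where $\eta'\le2$ and $\mathrm E\eta'\le Cn^{-c}$. By (5.11),
$$[\Delta_i^o]_\theta\le C\Lambda n^{-1/2}(1+n^\theta\eta'^\gamma),$$
and likewise for $\beta_{ki}$. This proves the first part of (5.17) for small $\theta$.

By (5.14), $[\nu_1-\nu_2]_{2\theta}\le C(\zeta_1+\zeta_2)+n^{2\theta}r$. Insert this in (5.12) and use (5.3):
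$$\mathrm E\psi\big(a[\Delta_1^d]_\theta\big)\le C\Psi_2(a)+C\Psi_1\big(an^{3\theta}(v+n^{-1/2})\big)\le C\Psi_2(a)+Cn^{6\theta}\big(\Psi_1(va)+va^2/n\big).$$
Sum over $a=a_i$, and use (3.3) and $\sum a_i^2\le n$. □

### 5.4. Proof of Theorem 3.4

We verify the hypotheses of Lemma 5.5. Fix a small $\theta>0$, define $h_i$ and $\eta_*$ with this $\theta$, and put
$$\delta=\theta^2/4,\qquad\varepsilon_n=n^\delta\,\mathrm Eh_1^{1+\theta},\qquad\mathcal G=\{\eta_*\le\varepsilon_n\}.$$
Call row $i$ *good* if $h_i^{1+\theta}\le\varepsilon_n$. The event $\mathcal G$ is invariant under permutations of the rows. It has probability at least $1-n^{-\delta}$, and so does the event that a given row is good.

By (5.16), $\mathrm Eh_1^2\le Cn^{3\theta}(v^2+1/n)$, so $\varepsilon_n\le n^{-\delta}$. By (5.17), $\sum_i\mathrm E\psi(a_ih_1)\le C\|\pi\|_4^4+o(1)$. Splitting at $h_1=n^{-\theta}$ gives
$$\mathrm Eh_1^{1+\theta}\le n^{-\theta^2}\mathrm Eh_1+Cn^{4\theta}(v^2+1/n).$$
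Now use Jensen's inequality, the bound $\psi(av^2)\le v\psi(av)\le\Psi_1(av)$, and (3.3). For small $\theta$ they give
$$\sum_i\psi(n^{2\delta}a_i\varepsilon_n)\le Cn^{3\delta-\theta^2}+Cn^{10\theta}\Big(\sum_i\Psi_1(va_i)+\frac1n\Big)\to0.\tag{5.18}$$

#### 5.4.1. Tightness of the diagonal part

Let $H_i=h_i+n^\delta\varepsilon_n$ and $H_{ik}=H_i\vee H_k$. On $\mathcal G$, apply Lemma 5.7 to $\mu_i-\mu_k$, using (5.9) and $\eta_0=C((h_i\vee h_k)^{1+\theta}+\varepsilon_n)$. Since $H_{ik}\ge n^{-1/2}$, we have $\eta_0\le CH_{ik}^{1+2\delta}$. Hence
$$|(\mu_i-\mu_k)(I)|\le CH_{ik}(|I|+H_{ik})^\delta.$$

Apply Lemma 5.2 and Lemma 5.1(c) to $\mathcal D1_{\mathcal G}$. Here $A^2=\sum_{\{i,\tau i\}}(a_i-a_{\tau i})^2H_{i,\tau i}^2$. By (5.3) and (5.18),
$$\mathrm E\psi([\mathcal D]_01_{\mathcal G})\le C\,\mathrm E\psi(A)\le C\sum_i\mathrm E\psi(a_iH_1)\le C\|\pi\|_4^4+o(1).\tag{5.19}$$

Now let $\mathcal I$ be the family of intervals of length at most $\ell$. Then $A_{\mathcal I}\le C(\ell^\delta A+A')$, where $A'$ is defined like $A$ but keeps only the pairs with $H_{i,\tau i}>\ell$. Thus
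$$(AA_{\mathcal I})^{1/2}\le C\ell^{\delta/2}A+C\ell^{-\delta/2}A'.$$
For fixed $\ell$,
$$\mathrm E\psi(A')\le C\sum_i\mathrm E[\psi(a_iH_1);H_1>\ell]\to0.$$
Indeed, the contributions of $\Delta_1^d$ and $\varepsilon_n$ vanish by (5.17) and (5.18). The rest vanishes by the $L^q$ bound in (5.17), since $\mathrm P(H_1>\ell)\to0$. Letting $n\to\infty$ and then $\ell\to0$ shows that $\mathcal D$ is asymptotically equicontinuous on $\mathcal J$.

#### 5.4.2. Tightness of the off-diagonal part

Multiply the rows by independent signs. Given $Y$, the variance of $\mathcal O(I)$ is then $2V(I)$, where
$$V(I)=n\sum_{i\ne k}\pi_i^2\pi_k^2\mu_{ik}(I)^2.$$
By Lemma 5.1(b), it suffices to prove that, for some $c>0$,
$$\sup_{I\subset\mathcal J}V(I)/(|I|+1/n)^c=O_P(1).\tag{5.20}$$

The Rademacher–Menshov inequality for the orthonormal system $(u_j)$ gives
$$\sum_k\sup_{I\subset J}\mu_{ik}(I)^2\le C(\log n)^2\mu_i(J).\tag{5.21}$$
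By exchangeability, the pairs containing a row that is not good therefore contribute $O_P(n^{-\delta}\log^2n)$ to $\sup_IV(I)$.

For two good rows, on $\mathcal G$, (5.10) gives
$$n\mu_{ik}(I)^2\le Cn\big([\beta_{ik}]_\theta+[\beta_{ki}]_\theta\big)^2(|I|+\varepsilon_n)^{2\theta}+b_{ik}(I),$$
where $b_{ik}(I)=n\min(\mu_{ik}(I)^2,\ C\varepsilon_n^2\log^2n)$. By (5.17), the first term contributes $O_P(1)(|I|+n^{-\delta})^{2\theta}$ to $V(I)$.

Set $b_{ik}=0$ in all other cases, and let $V'=\sum_{i\ne k}\pi_i^2\pi_k^2b_{ik}$. By (5.18), every term of $V'$ is at most $n^{-\delta}$ for large $n$. For $|J|\ge n^{-\delta}$, Lemma 5.8 gives $p^{-1}\sum_kb_{ik}(J)\le C|J|$.

Expand $V'(J)^2$. By exchangeability, products involving two different unordered pairs contribute at most $C|J|^2$ in expectation. Equal pairs contribute at most $Cn^{-\delta}|J|$. So $\mathrm EV'(J)^2\le C|J|^2$. In the same way, (5.21) gives $\mathrm E\sup_{I\subset J}V'(I)^2\le C|J|^2\log^4n$.

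Multiply these bounds by $|J|^{-1/2}$ and sum over the dyadic subintervals $J$ of $\mathcal J$ of length at least $n^{-\delta}$, using the second bound at the last level. The sum is bounded. Hence $V'(J)\le O_P(1)|J|^{1/4}$ simultaneously for all these $J$, and at the last level the same bound covers all subintervals of $J$. Since $V^{1/2}$ is subadditive, dyadic decomposition gives (5.20).

Outside $\mathcal J$, the process $\mathcal Q_n$ is locally constant on $[0,\infty)$, and it vanishes beyond $K$. The tightness required in Lemma 5.5 follows.

#### 5.4.3. Convergence in finite dimensions

Fix finitely many $z<0$. All resolvents are now bounded, and $0\le g\le1/|z|$. In this subsection $\kappa=1/(1+\rho m)$. By (5.1) and (5.16), $s_{\mu_1}\to m$ in probability.

Order the coordinates of $\pi$ by decreasing modulus, and pass to a subsequence along which each converges. Let $S$ be a finite initial set of indices with nonzero limits. Let primes refer to the rows outside $S$, and put $b=Y'^TG'\pi'$ and $M=I-Y'^TG'Y'$. Block inversion gives
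$$\pi^TG\pi=\pi'^TG'\pi'+(\pi_S-Y_Sb)^T(Y_SMY_S^T-z)^{-1}(\pi_S-Y_Sb).\tag{5.22}$$

Suppose $S$ is nonempty, so that $a_1\asymp\sqrt n$. Then (3.3) gives $\sqrt nv^2=O(n^{-c})$. Also, (5.17) for the matrix formed by $Y'$ and one row $i\in S$ gives
$$\sum_j(w_{ij}-1/n)M_{jj}=o_P(n^{-1/2}).$$

We next show that $\mathcal E=o_P(n^{-1/2})$ in this case. The difference $\mathrm{tr}\,G-\mathrm{tr}\,G^{(i)}=s'_{\mu_i}/s_{\mu_i}$ is bounded and converges to a constant. So the Efron–Stein inequality gives $\mathrm{Var}\,\mathcal E=o(1/n)$. By (5.1), $\mathrm E\mathcal E=\mathrm E[g^2s_{\Delta_1}]+O(\mathrm Es_{\Delta_1}^2)$. The first term is $O(1/n)$, by conditioning on $Y^{(1)}$. The second is $o(n^{-1/2})$ by (5.16).

Expanding (5.22), and using $|x_i|^2/n\to1$, we obtain
$$\sqrt p\,(\pi^TG\pi-s_{\bar\mu})=T_1+T_2+T_3+o_P(1),\tag{5.23}$$
where
$$T_1=\sqrt p\,\big(\pi'^TG'\pi'-|\pi'|^2s_{\bar\mu'}\big),\qquad T_2=-2m\sqrt{\rho_n}\sum_{i\in S}\sum_j\pi_ib_jx_{ij},$$
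$$T_3=-\frac{m^2\sqrt p}n\sum_{\substack{i,k\in S\\(i,j)\ne(k,l)}}\pi_i\pi_kM_{jl}x_{ij}x_{kl}.$$
If $S$ is empty, (5.23) is trivial. By a diagonal argument, (5.23) remains valid when $S=S_n$ increases sufficiently slowly to the set of all indices with nonzero limits. Then $\|\pi'\|_\infty\to0$ and $\|\pi_S\|_4^4\to L$, and we may assume $|\pi_S|^2\to\varsigma$.

Let subscripts $1,2$ refer to two points $z_1,z_2$, and put $C_{12}=\mathrm{Cov}_F((x-z_1)^{-1},(x-z_2)^{-1})$. From $z=\kappa-1/m$, which is (2.1), one finds
$$C_{12}=\frac{\rho m_1m_2u}{1-\rho u}\quad\text{with }u=m_1m_2\kappa_1\kappa_2,\qquad\mathrm{Cov}_F\big((x-z)^{-1},x\big)=-\rho m^2\kappa.$$

The diagonal part of $T_1$ vanishes by (5.19), applied to $Y'$ and $\pi'$. By (5.1) and (5.11), $\sqrt nG'_{ik}$ is bounded in $L^q$ for $i\ne k$. Lemma 5.4 therefore shows that $T_1$ is asymptotically Gaussian, with covariance $2(1-\varsigma)^2C_{12}$.

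Now condition on $Y'$. The tightness already proved, the M–P law and (5.14) give, in probability,
$$b(z_1)^Tb(z_2)\to\frac{(1-\varsigma)u}{1-\rho u},\qquad\frac1n\mathrm{tr}\,M(z_1)M(z_2)\to\frac{\kappa_1\kappa_2}{1-\rho u},\qquad\frac1n\sum_jM_{jj}(z_1)M_{jj}(z_2)\to\kappa_1\kappa_2.$$
The matrix $B=Y'^TG'$ has bounded norm. Randomizing the signs of the rows of $Y'$ gives
$$\mathrm E\sum_jb_j^4\le3\,\mathrm E\sum_j\Big(\sum_kB_{jk}^2\pi_k'^2\Big)^2\le C\|\pi'\|_4^4\to0.$$
The coefficient matrix of $T_3$ has norm $O(n^{-1/2})$. By Lemma 5.3, $T_2+T_3$ is asymptotically Gaussian and independent of $T_1$, with covariance
$$4\varsigma(1-\varsigma)C_{12}+2\varsigma^2C_{12}-2L\rho\,m_1^2m_2^2\kappa_1\kappa_2.$$

The total covariance is $2C_{12}-2L\rho m_1^2m_2^2\kappa_1\kappa_2$, whatever the subsequence. This is (3.4), and Lemma 5.5 completes the proof. □

### 5.5. Sufficiency in Theorems 3.2 and 3.3

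*Theorem 3.2, (a) implies (b).* Let $\bar F(t)=\mathrm P(|\xi|>t)$. Since $s^8\bar F(s^{3/2})^2\le\Theta(s)$, we have $\bar F(t)=o(t^{-8/3})$. Hence $\mathrm P(\omega>u)\le C(nu)^{-4/3}$. This gives $v\le Cn^{-1/3}$ and $\Psi_1(b)\le Cn^{-1/3}b^{4/3}$.

By convexity it suffices to check (3.3) for $\pi=e_1$. First, $\Psi_1(v\sqrt n)\le Cn^{-1/9}$. Next, $\Psi_2(\sqrt n)\le\int_0^\infty\min(u,1)\Phi_n(u)\,du$, where
$$\Phi_n(u)=n^2\,\mathrm P\big(\xi^2>u\sqrt n,\ \xi'^2>u\sqrt n,\ \xi^2\xi'^2>un^{3/2}\big).$$
Put $s^6=un^{3/2}$, so that $n^2=s^8u^{-4/3}$. If $u\ge1$, then $\Phi_n(u)\le u^{-4/3}\Theta(s)$.

If $u<1$, we must add the event that one of $|\xi|,|\xi'|$ lies between $u^{1/3}s$ and $s$. This range splits into $O(1+\log(1/u))$ ranges $(t,2t]$. Each has probability at most $2\bar F(t)\bar F(s^3/(2t))$, which is $O(s^{-8})$, and is $o(s^{-8})$ for fixed $u$.

So $\Phi_n(u)\to0$ pointwise, and $\Phi_n(u)\le Cu^{-4/3}(1+\log^+(1/u))$. Dominated convergence gives $\Psi_2(\sqrt n)\to0$, and Theorem 3.4 applies. Clearly (b) contains (c).

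*Theorem 3.3.* Here $v\asymp n^{1-\alpha/2}$ and $n\mathrm P(\omega\ge u)\le Cvu^{-\alpha/2}$. Integration gives
$$\Psi_1(b)\le Cv\min(b^2,b^{\alpha/2}),\qquad\Psi_2(a)\le Cv^2\chi(a),\qquad\Psi_1(va)\le Cv^{\alpha/2-1}\,v^2\chi(a).$$
Thus (3.2) implies (3.3). □

### 5.6. Necessity in Theorems 3.2 and 3.3

We test the process against $f(x)=(x-1)^2-\rho(x-1)-\rho$, for which $\mathrm{Var}_F(f)=\rho^2$ and $\mathrm{Cov}_F(f,x)=0$. Let $T=\sqrt2\int f\,d\mathcal Q_n$. Its conditional mean given $(|x_{ij}|)$ is the variable $\mathcal H$ of (5.6).

**Lemma 5.10.** *If $\mathrm E|\xi|^q<\infty$ for some $q>2$ and $\mathbb Q_n\Rightarrow\mathbb B_L$, then $\mathcal H\to0$ in probability.*

*Proof.* By Lemma 5.6 and (3.4), $T\Rightarrow N(0,2\rho^2)$.

Given $(|x_{ij}|)$, the variable $T$ is a polynomial in the signs. Its terms of degree four correspond to the paths and cycles of length four in the complete bipartite graph of rows and columns. A path from row $i$ to row $k$ has coefficient $2\sqrt p\,\pi_i\pi_k$. A cycle through rows $i,l$ has coefficient $2\sqrt p\,(c_i+c_l)$. The conditional variance of these terms is therefore
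$$2\sum_{i,k}\pi_i^2\pi_k^2U_{ik}+o_P(1),\qquad U_{ik}=\sum_{j\ne j'}w_{ij}w_{kj'}\cdot p\sum_{l\notin\{i,k\}}w_{lj}w_{lj'}.$$
The error comes from the products $c_ic_l$ and from $c_i^2-\pi_i^4$, and is $O(1/n)$ in $L^1$.

The factor $p\sum_lw_{lj}w_{lj'}$ is independent of rows $i,k$. It tends to $\rho^2$ in $L^1$ by the law of large numbers. Also $\sum_{j\ne j'}w_{ij}w_{kj'}\to1$. Hence
$$\Sigma:=\mathrm E\big[T^2\,\big|\,(|x_{ij}|)\big]\ge\mathcal H^2+2\rho^2-o_P(1).$$

By (5.4), $\Sigma$ is tight. By Bonami's inequality,
$$\mathrm E\min(T^2,M')\ge\mathrm E[\Sigma;\Sigma\le M]-CM^2/M'.$$
Letting $n\to\infty$ and then $M'\to\infty$ gives $\limsup\mathrm E[\Sigma;\Sigma\le M]\le2\rho^2$. So $\limsup\mathrm E[\mathcal H^2;\Sigma\le M]\le2\rho^2\limsup\mathrm P(\Sigma>M)$. Now let $M\to\infty$. □

Choose $K_0$ with $\mathrm P(\xi^2>K_0/2)\le1/10$, and choose $\tau_n$ with $\mathrm P(|x_1|^2\le\tau_n)\to1$. Let $\mathcal A=\{i:\pi_i^2\ge4/p\}$, which has at most $p/4$ elements. Put
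$$\omega^\circ_{ij}=\min(x_{ij}^2/\tau_n,1)\,1\{x_{ij}^2\ge K_0\},\qquad Z_j=\max_{i\in\mathcal A}a_i\omega^\circ_{ij}\cdot\max_{k\notin\mathcal A}\omega^\circ_{kj},$$
with $Z_j=0$ if $\mathcal A$ is empty.

**Lemma 5.11.** *If $\mathcal H=o_P(b_n)$, then $n\mathrm E\min(1,Z_1^2/b_n^2)\to0$.*

*Proof.* By (5.4) and (5.7), $W=o_P(b_n^2)$. For $j\le n/2$, let $i,k$ attain the two maxima in $Z_j$. Let $E_j$ be the event that, in both of these rows, the entry in column $j'$ has square at most $K_0/2$, and the squared entries outside column $j$ sum to at most $\tau_n$.

Given column $j$, this event has probability at least $1/2$. On $E_j\cap\{Z_j>0\}$ we have $\tilde w_{ij}\ge\omega_{ij}^\circ/4$ and $\tilde w_{kj}\ge\omega_{kj}^\circ/4$. Also $c_i+c_k\ge\pi_i^2/2$. Therefore
$$\sum_{j\le n/2}\min(1,Z_j^2/b_n^2)\,1_{E_j}\le CW/b_n^2\to0\quad\text{in probability}.$$

Let $\lambda=\lfloor n/2\rfloor\,\mathrm E\min(1,Z_1^2/b_n^2)$. The $Z_j$ are independent, so the sum has mean at least $\lambda/2$ and second moment at most $\lambda+\lambda^2$. The Paley–Zygmund inequality forces $\lambda\to0$. □

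*Theorem 3.2, (c) implies (a).* By Theorem 3.1, $\xi\in\mathrm{DAN}$, so we may take $\tau_n=n^{1+o(1)}$. Let $\pi=e_1$.

We first obtain moments. By (5.5), $\|R\|=O_P(\log n)$, so $T=O_P(\log^2n)$. By (5.4), $\mathcal H=O_P(\log^2n)$. Apply Lemma 5.11 with $b_n=\log^3n$, and put $q_n=n\mathrm P(\omega_{11}^\circ>n^{-1/4}b_n^{1/2})$. Since $n\mathrm P(Z_1>b_n)\ge cq_n\min(1,q_n)$, we get $q_n\to0$. Thus $\mathrm P(\xi^2>n^{3/4+o(1)})\le1/n$, and $\mathrm E|\xi|^q<\infty$ for all $q<8/3$.

Now Lemmas 5.10 and 5.11 apply with $b_n=1$ and $\tau_n=Cn$. They give $n\mathrm P(\omega_{11}\max_{k\ge2}\omega_{k1}>n^{-1/2})\to0$. With $\omega'$ an independent copy of $\omega$, this means
$$n\,\mathrm E\min\big(1,\ n\mathrm P(\omega\omega'>n^{-1/2}\mid\omega)\big)\to0.$$
As before, it follows that $q_n':=n\mathrm P(\omega>n^{-1/4})\to0$. On $\{\omega\le n^{-1/4}\}$ the minimum is then attained by its second argument. So
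$$n^2\,\mathrm P(\omega\omega'>n^{-1/2},\ \omega\le n^{-1/4})\to0.$$
The same holds with $\omega$ and $\omega'$ exchanged. The event that both exceed $n^{-1/4}$ contributes $q_n'^2$. Hence $\Theta(n^{1/4})=n^2\mathrm P(\omega\omega'>n^{-1/2})\to0$. The probability in (3.1) is monotone in $s$, so (3.1) follows. □

*Theorem 3.3.* Lemmas 5.10 and 5.11 with $\tau_n=Cn$ give $n\mathrm E\min(1,Z_1^2)\to0$. We have $n\mathrm P(\omega_{11}^\circ\ge u)\asymp vu^{-\alpha/2}$ for $n^{-1/2}\le u\le1$. Let $s_0=n^{1-2/\alpha}\le\sqrt n$. For $s\le s_0$,
$$\phi(s):=\mathrm E\min\Big(1,\ s^2\max_{k\notin\mathcal A}(\omega_{k1}^\circ)^2\Big)\ge cv\min(s^2,s^{\alpha/2}).$$

The events $B_i=\{\omega_{i1}^\circ\ge\min(1,1/a_i)\}$ are independent. Their probabilities sum to $O(v)$, because $\sum a_i^{\alpha/2}\le n$. Restrict to the event that exactly one of them occurs. Then
$$n\mathrm E\min(1,Z_1^2)\ge\frac n2\sum_{i\in\mathcal A}\mathrm E\big[\phi(a_i\omega_{i1}^\circ);B_i\big]\ge cv^2\sum_{i\in\mathcal A}\chi(a_i).$$

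For bounded $a_i$, the last step uses the event $\omega_{i1}^\circ=1$. For large $a_i$, divide the range $1\le a_i\omega_{i1}^\circ\le\min(a_i,s_0)$ into geometric ranges of a large fixed ratio. Each contributes at least $cv^2a_i^{\alpha/2}$, and there are at least $c\log a_i$ of them.

The indices outside $\mathcal A$ contribute $O(v^2)$ to $v^2\sum\chi(a_i)$. Since $v^2\asymp n^{2-\alpha}$, this proves (3.2). □

## Appendix: Proof of Lemma 5.6

By Chernoff's inequality, all rows satisfy $|x_k|^2\ge cn$ outside an event of exponentially small probability. This gives the bounds on $w_{ij}$ and $d_i$.

For small $\epsilon>0$ we have $\mathrm P(\omega>n^{-\epsilon})\le Cn^{-1-\epsilon}$. So, with the required probability, every row and column has at most $C$ entries with $\omega_{ij}>n^{-\epsilon}$. These entries of $Y$ form a matrix of bounded norm. By Bernstein's inequality, the remaining $\omega_{ij}$ have bounded column sums.

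Condition on the absolute values. Bandeira and van Handel (2016) bound $\mathrm E\|(\epsilon_{ij}b_{ij})\|$ by a constant times the sum of the largest row norm, the largest column norm and $\max|b_{ij}|\sqrt{\log n}$. For the remaining entries of $Y$ this sum is bounded. Talagrand's concentration inequality then gives $\|R\|\le K$ with the required probability.

Let $\rho>1$. Tikhomirov (2016) proved the following. If an $N\times n$ matrix has i.i.d. entries with a fixed nondegenerate law and $N/n\ge\rho'>1$, then its smallest singular value is at least $c\sqrt N$ with probability at least $1-2e^{-cN}$, for large $N$.

For small $\epsilon$, a union bound extends this to all submatrices of $X$ with $\lceil(1-\epsilon)p\rceil$ rows. Outside an exponentially unlikely event, at least this many rows satisfy $|x_k|^2+t_k\le Cn$. Hence $Y^TY\succeq cI$, which completes the proof. □
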